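\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Fork}{\textsc{Fork}}

\title{Nearly Tight Deterministic Query Bounds\\ for Equitable Division of a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dividing a path of $m$ indivisible goods into connected bundles for $n$ agents who have monotone valuations and must be served in a given order. Misra, Sonar, Vaidyanathan, and Vaish showed that $O(nm^2)$ value queries suffice to find a complete allocation that is \emph{equitable up to one good} (EQ1) and has the highest egalitarian welfare for that order. We obtain the same guarantee with two deterministic algorithms. The first takes $O(n\log n\log^2 m)$ time and queries, and the second takes $O(n^2\log^2 n\log m)$ queries. Neither query bound depends on the size of the utilities. For $m\ge n^2$, we prove that the smaller bound is within a factor $O(\log^2 n)$ of the best possible for deterministic algorithms, even without the welfare requirement. In this range, the deterministic query complexity is therefore $n\log m\cdot\min\{n,\log m\}$ up to factors polylogarithmic in $n$. We also answer a question of Misra et al.: for monotone valuations, an allocation that is Pareto optimal among the connected EQ1 allocations with the given order can be computed in polynomial time.
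\end{abstract}

\section{Introduction}

Time slots on a machine and plots along a road are most useful to their recipients in contiguous blocks. A standard model for such resources places indivisible goods on a path and gives each agent a connected bundle. A natural fairness goal is \emph{equitability}, under which all agents obtain the same utility. Indivisibility can make this impossible. One therefore asks for \emph{equitability up to one good} (EQ1), which tolerates a difference in utility if it disappears when the better-off agent gives up one good.

\citet[Theorem~3]{MSVV} proved that this goal costs nothing in egalitarian welfare. For monotone valuations and any left-to-right ordering of the agents, some connected and complete allocation is both EQ1 and egalitarian-optimal for that ordering. Their algorithm asks each of the $n$ agents for the value of every connected bundle, which takes $O(nm^2)$ queries on a path of $m$ goods.

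How many of these queries are needed? Standard techniques from load balancing reduce the number to $O(n^2\log^2 m)$, or to $O(n\log m\log U)$ when the utilities are integers bounded by $U$ (see Section~\ref{sec:related}). A counting argument gives a lower bound of $\Omega(n\log m)$ for $m\ge n^2$. We determine the deterministic query complexity for $m\ge n^2$ up to a factor $O(\log^2 n)$. The answer has two regimes. For a fixed number of agents, the cost is linear in $\log m$. With many agents, the cost per agent is quadratic in $\log m$.

\paragraph{Our Contributions:}
All results concern monotone valuations and a given ordering of the agents. Running times charge unit cost for a query and for an operation on utilities.
\begin{enumerate}
\item \textbf{Lower bounds for EQ1 allocations}: For $m\ge n^2$, a deterministic algorithm needs
\[
\Omega\big(n\log m\cdot\min\{n,\ \log m/\log n\}\big)
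\]
queries, even without a welfare requirement. For $n^{13}\le m\le 2^{\sqrt n}$, it needs $\Omega(n\log^2 m)$ queries (Theorem~\ref{thm:lower}).

\item \textbf{Nearly matching algorithms}: A connected, complete, EQ1, and egalitarian-optimal allocation can be found deterministically in $O(n\log n\log^2 m)$ time (Theorem~\ref{thm:main}), or with $O(n^2\log^2 n\log m)$ queries (Theorem~\ref{thm:few}). Both algorithms only compare utilities. The smaller bound exceeds the lower bound by a factor $O(\log^2 n)$ for all $m\ge n^2$, and by $O(\log n)$ for $n^{13}\le m\le 2^{\sqrt n}$. For every fixed $n\ge2$, the query complexity is $\Theta(\log m)$.

\item \textbf{Pareto optimality among EQ1 allocations}: \citet{MSVV} asked whether one can efficiently find an allocation that is undominated among the EQ1 allocations with the given ordering, and solved the binary additive case. We give a polynomial-time algorithm for all monotone valuations, whose output is also egalitarian-optimal (Theorem~\ref{thm:po}).
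\end{enumerate}

\section{Related Work}\label{sec:related}

A divisible cake has a connected equitable division for every ordering of the agents \citep{CDP}. For indivisible goods on a path, \citet{Suk} obtained a guarantee weaker than EQ1, and \citet{MSVV} obtained EQ1 together with egalitarian optimality. Since then, \citet{KRS} have studied other objectives under a fixed ordering. \citet{BLV} have treated non-negative, non-monotone valuations, where two removals always suffice and may be necessary.

\citet{OPS} studied value queries for envy-freeness up to one good (EF1), which coincides with EQ1 for identical valuations. For identical monotone valuations with integer values at most $U$, they find a connected EF1 allocation with $O(n\log m\,(n\log m+\log U))$ queries. Without connectedness, recent work finds EF1 allocations for additive valuations with $O(n^5\log^2 m)$ value queries \citep{DI} or $O(n^8\log m)$ comparison queries \citep{LLTZ}.

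The closest algorithms are those for \emph{chains-on-chains partitioning}, the min-max counterpart of egalitarian division. Bisection on the objective value \citep{Iqbal} takes $O(n\log m\log U)$ queries for integer values. The method of \citet{Nicol} takes $O(n^2\log^2 m)$ queries regardless of the values. These methods extend to heterogeneous processors \citep{PTA} and to monotone costs \citep{Ahrens}, and both adapt to the max-min objective. For a single additive weight function, running times of $O(m+n^{1+\varepsilon})$ \citep{HNC} and $O(m)$ \citep[see][]{FZ} are known.

We borrow several ideas. The passage from the optimal welfare to an EQ1 allocation (Lemma~\ref{lem:round}) is due to \citet{MSVV}. Simulating a greedy procedure at the unknown optimum is parametric search \citep{Meg}. Our recursion for doing so resembles the halving algorithm of \citet{Lit} and the hierarchical checks of \citet{Sch}. Theorem~\ref{thm:few} uses the reweighting technique of \citet{Cla}; \citet{LLTZ} also search on adaptively chosen coarse grids. The lower bound forces nested binary searches, in the spirit of the bound of \citet{EPRY} for Tarski fixed points, and uses odd--even transposition sorting \citep{Knuth}.

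\section{Preliminaries}

There are $n\ge2$ agents $a_1,\dots,a_n$ and a path of $m\ge2$ goods $v_1,\dots,v_m$. A \emph{position} is an element of $\{0,\dots,m\}$. For positions $x\le y$, let $(x,y]$ denote the connected bundle $\{v_{x+1},\dots,v_y\}$, and let $u_i(x,y)\ge0$ be its value to $a_i$. The empty bundle has value $0$. Valuations are \emph{monotone}: enlarging a bundle never lowers its value. We set $u_i(x,y)=-\infty$ when $x>y$, including when $x=\infty$. Logarithms are in base two.

We fix the ordering $\sigma=(a_1,\dots,a_n)$. An \emph{allocation} is given by \emph{cuts} $0=y_0\le y_1\le\dots\le y_n=m$, and assigns $A_i=(y_{i-1},y_i]$ to $a_i$. Thus every allocation in this paper is connected, complete, and consistent with $\sigma$.

\paragraph{Fairness notions:}
An allocation is \emph{EQ1} if, for all $i,k$ with $A_k\ne\emptyset$, we have $u_i(A_i)\ge u_k(A_k\setminus\{v\})$ for one of the end goods $v$ of $A_k$. If the valuations are defined and monotone on all sets of goods, one may allow any $v\in A_k$. We call this weaker requirement \emph{unrestricted EQ1}.

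\paragraph{Efficiency notions:}
The \emph{egalitarian welfare} of an allocation is $\min_i u_i(A_i)$. We write $\theta$ for its maximum over all allocations, and call an allocation attaining it \emph{egalitarian-optimal}. Following \citet{MSVV}, an EQ1 allocation is \emph{PO*} if no other EQ1 allocation gives every agent at least as much utility and some agent more.

\paragraph{Query model:}
A \emph{query} names an agent and a connected bundle and returns its value. Queries, comparisons, and arithmetic operations take unit time.

\section{Lower Bounds for EQ1 Allocations}

We begin by showing that fairness alone requires many queries.

\begin{theorem}\label{thm:lower}
Let $m\ge n^2$. Every deterministic algorithm that computes an EQ1 allocation consistent with $\sigma$ for all monotone valuations makes
\[
\Omega\big(n\log m\cdot\min\{n,\ \log m/\log n\}\big)
\]
queries in the worst case. If $n^{13}\le m\le 2^{\sqrt n}$, it makes $\Omega(n\log^2 m)$ queries. Both bounds hold even for unrestricted EQ1 and integer utilities of at most $m+1$.
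\end{theorem}

The following counting argument covers the cases where $n$ is bounded or $m<n^{13}$.

\begin{lemma}\label{lem:count}
For $m\ge n^2$, a deterministic algorithm needs $\Omega(n\log m)$ queries to find an unrestricted EQ1 allocation, even for identical binary additive valuations.
\end{lemma}
\begin{proof}
Let $h=\lfloor n/2\rfloor$, and take $h$ disjoint blocks of $\lfloor(m-1)/h\rfloor$ consecutive goods that avoid $v_m$. In each block, give value $1$ to two adjacent goods. There are at least $\sqrt m$ choices per block. If $n$ is odd, give value $1$ to $v_m$ as well. All other goods have value $0$.

The total value is $n$, so EQ1 forces every agent to have utility $1$. Hence cut $2j-1$ separates the pair in block $j$, and different instances require different outputs. A connected bundle partially covers at most two blocks, so each query has at most five possible answers. The decision tree therefore has depth at least $h\log_5\sqrt m$.
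\end{proof}

For the rest of this section, $n$ is sufficiently large and $m\ge n^{13}$. We describe an adversary.

\paragraph{Agents:}
Agents $a_1$ and $a_n$ value each bundle at its cardinality. The other agents are the \emph{middle} agents. A query to a middle agent is answered either $m+1$ or $0$, and we call the bundle \emph{high} or \emph{low} accordingly. A bundle that contains an earlier high bundle of the same agent is declared high. A bundle that is empty, or is contained in an earlier low bundle of that agent, is declared low. All other queries are \emph{fresh}. However the fresh queries are answered, no low bundle of an agent contains a high one.

\paragraph{Windows:}
The adversary keeps disjoint intervals of positions $D_1,\dots,D_{n-1}\subseteq\{1,\dots,m-1\}$, ordered from left to right. These \emph{windows} are \emph{valid} if $D_{n-1}=\{m-x:x\in D_1\}$ and, for every middle agent $a_i$,
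\begin{enumerate}
\item[(V1)] no high bundle of $a_i$ is contained in $(\min D_{i-1},\max D_i]$, and
\item[(V2)] no low bundle of $a_i$ contains the \emph{core} $(\max D_{i-1},\min D_i]$.
\end{enumerate}
It suffices to check these conditions for fresh queries. The next lemma shows that the algorithm cannot stop while valid windows with two positions each remain.

\begin{lemma}\label{lem:stop}
Suppose that the algorithm stops while there are valid windows, each of size at least two. Then its output violates unrestricted EQ1 in some monotone instance consistent with the answers.
\end{lemma}
\begin{proof}
We define two instances. In the first, a middle agent values a connected bundle at $m+1$ if it contains one of her high bundles, and at $0$ otherwise. In the second, she also values at $m+1$ every connected bundle containing her core. In both, she values a disconnected set as its smallest connected superset. Both instances are monotone and agree with the answers, the second by (V2). Suppose that the output $(y_0,\dots,y_n)$ satisfies unrestricted EQ1 in both, and let $d=\min D_1\ge1$.

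Suppose that every agent has utility at least $d$ in the first instance. Then $y_1\ge\min D_1$, and every middle agent owns a high bundle. By (V1) and induction, $y_i>\max D_i$ for $2\le i\le n-1$. Thus $a_n$ has utility below $m-\max D_{n-1}=d$, a contradiction. So some agent has utility at most $d-1$, and EQ1 gives
\begin{equation}\label{eq:ends}
y_1\le d\qquad\text{and}\qquad m-y_{n-1}\le d.
\end{equation}

Now consider the second instance. If a middle agent $a_i$ has $y_{i-1}<\max D_{i-1}$ and $y_i>\min D_i$, her bundle extends beyond her core on both sides. It is then worth $m+1$ after any single removal, which violates EQ1 with respect to $a_1$. Since $y_1\le\min D_1$ and each window has at least two positions, induction gives $y_i\le\min D_i$ for all $1\le i\le n-1$. Hence $m-y_{n-1}\ge\max D_1>d$, contradicting \eqref{eq:ends}.
\end{proof}

\paragraph{Parameters:}
Let $L=\lfloor(\log m)/3\rfloor$, so that $L\ge4\log n$. Let $K$ be the largest power of two with $32K\le n-2$, and let $B_0$ be the largest power of two with $B_0\le\min\{K,L/\log n\}$. Put
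\[
q=\lfloor KB_0\log n/8\rfloor\le KL/8.
\]
The cuts $2,4,\dots,32K$ are \emph{padded}. They form $8K$ \emph{pairs} $(4j-2,4j)$. The remaining cuts among $1,\dots,n-1$ are \emph{plain}. Note that cuts $1$ and $n-1$ are plain, as are both neighbors of a padded cut. All plain windows have a common size $w$, which is a power of two. The window of a padded cut $i$ has size $2^{s_i}w$ for an integer $s_i\ge0$, called its \emph{surplus}.

The adversary works in phases. It uses the surplus to delay revealing how the two neighbors of a padded cut depend on each other. It then moves the windows to a place where little surplus has been spent.

\begin{lemma}\label{lem:phase}
Suppose that the windows are valid, $w\ge K^4$, and at most $K$ padded cuts have surplus below $L/2$. Then the adversary can answer the next $q\log(2K/B_0)$ queries and choose valid windows inside the old ones, with $w'=w/K^4$ and with surpluses $0\le s_i'\le s_i$ satisfying $\sum_i(s_i-s_i')\le4q/B_0$.
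\end{lemma}
\begin{proof}
\textbf{Groups and bricks.} Divide each plain window into $K$ equal intervals, called \emph{groups}, and each group into $K^3$ equal intervals, called \emph{cells}. A cell has size $w'$. Number the groups $1,\dots,K$ and the cells $1,\dots,K^4$ from left to right. The \emph{coordinate} of a position in a plain window is the number of its cell. At every cut, positions to the left and right of the window have coordinates $-\infty$ and $+\infty$, respectively.

At each padded cut, partition the group numbers into \emph{bricks}. At the first cut of a pair, the bricks are $\{1,2\},\{3,4\},\dots,\{K-1,K\}$. At the second, they are $\{1\},\{2,3\},\dots,\{K-2,K-1\},\{K\}$. Divide the window of padded cut $i$ among its bricks in order, giving $c\,2^{s_i}w/K$ positions to a brick with $c$ groups. These positions form the initial \emph{active interval} of the brick. They will receive coordinates during the phase.

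\medskip\noindent\textbf{Lanes and the band.} A \emph{lane} selects a group number at every plain cut. It must select equal numbers at adjacent plain cuts. On the two sides of a padded cut, it must select numbers from one brick of that cut, and we say that it \emph{uses} this brick. The adversary keeps a set of lanes, called the \emph{band}, with two properties:
\begin{enumerate}
\item[(B1)] Its lanes select distinct groups at each plain cut, and appear in the same order at all plain cuts.
\item[(B2)] The set of its groups at cut $n-1$ is the image, under $g\mapsto K+1-g$, of the set of its groups at cut $1$.
\end{enumerate}
Initially the band consists of the $K$ constant lanes.

\medskip\noindent\textbf{Answering a query.} Consider a query $(x,y]$ to a middle agent $a_i$. We regard $x$ as queried at cut $i-1$, and $y$ as queried at cut $i$. At most one of these cuts is padded. If the position queried there lies in an active interval, we \emph{shrink} the brick by discarding the half of that interval containing the position. Suppose that the groups of the brick comprise the cells numbered $\ell,\dots,\ell'$. Positions discarded on the left receive coordinate $\ell-\frac12$, and those discarded on the right receive $\ell'+\frac12$.

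Once the number of shrinks of a brick equals the surplus of its cut, the brick is \emph{frozen}. If the surplus is zero, this happens at the start. At that moment, a brick with $c$ groups has $cw/K$ active positions and is used by at most $c$ lanes of the band. Starting from the left, give each of these lanes, in order, a \emph{segment} of $w/K$ active positions, and divide the segment into $K^3$ cells. Discard any remaining active positions on the right. A frozen brick has no active interval.

Positions in a segment have one coordinate for each of the two agents adjacent to the cut. Suppose that the lane enters the brick from group $g$ and leaves to group $g'$. Then the $o$-th cell of its segment has coordinate $(g-1)K^3+o$ for the agent on the left, and $(g'-1)K^3+o$ for the agent on the right.

Coordinates never change during the phase. By (B1), the coordinates that an agent sees at a cut are nondecreasing in the position. After the possible shrink, both $x$ and $y$ have coordinates for $a_i$, say $\kappa(x)$ and $\kappa(y)$. A fresh query is answered
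\begin{equation}\label{eq:rule}
\text{high if }\kappa(x)\le\kappa(y),\qquad\text{and low otherwise.}
\end{equation}

\medskip\noindent\textbf{The schedule.} The \emph{load} of a lane is the total number of shrinks of the bricks it uses. The load of the band is the sum over its lanes. A query raises the load of the band by at most $2$.

While the band has at least $B_0$ lanes, the adversary answers $q$ queries and then \emph{splits} the band. It then continues to split, without answering queries, until one lane remains. This accounts for $q\log(2K/B_0)$ queries. We show below that, if the load is at most $4q$, a split can halve the number of lanes while retaining at most half of the load. By induction, the load never exceeds $4q$, and the last lane has load at most $4q/B_0$.

Call a pair \emph{bad} if the band uses a frozen brick at one of its two cuts, and \emph{good} otherwise. Such a cut either has surplus below $L/2$ or contributes at least $L/2$ to the load. So, when the load is at most $4q$, the number of bad pairs is at most
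\begin{equation}\label{eq:bad}
K+8q/L\le2K.
\end{equation}

\medskip\noindent\textbf{Splitting the band.} Each split will \emph{spend} a block of consecutive pairs. We maintain that, at the three plain cuts adjacent to any unspent pair, the lanes of the band are constant and occupy consecutive groups.

Suppose that the band has $B\ge2$ lanes. Partition the $8K$ pairs into consecutive blocks of $B$ pairs. Earlier splits spent blocks of sizes $K,K/2,\dots,2B$. These are unions of current blocks and contain fewer than $2K$ pairs in total. At least $6K$ pairs thus lie in unspent blocks. By \eqref{eq:bad}, some unspent block has at least $B/2$ good pairs. We spend this block.

Call the first $B/2$ lanes \emph{lower} and the others \emph{upper}. Reroute them from left to right through the block. At each cut of a good pair, swap two lanes whenever they enter the same brick with a lower lane in the smaller group and an upper lane in the larger group. Elsewhere in the block, lanes keep their groups.

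The good pairs provide at least $B$ steps, and the two patterns of bricks alternate. The two middle lanes swap at a step $\tau\in\{1,2\}$. By induction on $j+k$, the $j$-th lower lane and the $k$-th upper lane, counted from the middle, swap at step $\tau+j+k-2\le B$. So the two halves have exchanged places by the end of the block, and each has kept its internal order. After the block, each lane follows the old lane whose group it now occupies.

Each half satisfies (B1) and (B2). Each brick is used by as many lanes as before, so the total load is unchanged. We keep the half with the smaller load. Its lanes are constant and consecutive along unspent pairs. Moreover, no swap occurs in a frozen brick. Hence every passage $g\to g'$ of the band through a frozen brick was present when the brick was frozen, and has a segment.

\medskip\noindent\textbf{The new windows.} Consider the last lane. By \eqref{eq:bad}, it uses an unfrozen brick at some padded cut $i^*$. For $o\in\{1,\dots,K^3\}$, assign the \emph{offset} $o$ to the cuts before $i^*$, and the offset $K^3+1-o$ to those after $i^*$. Define the new window $D_i'$ as follows.
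\begin{itemize}
\item At a plain cut, take the cell at the assigned offset within the lane's group.
\item At a padded cut where the lane's brick is frozen, take the cell at the assigned offset within the segment of the lane's passage.
\item At a padded cut where the lane's brick has been shrunk $h<s_i$ times, take any $2^{s_i-h}w'$ consecutive active positions.
\end{itemize}
Windows of the third kind contain no position queried at their cut in this phase. For the other two kinds, each queried position lies in $D_i'$ for at most one value of $o$. The number of queried positions is at most
\[
2q\log(2K/B_0)\le 2qK/B_0\le K^2\log n/4<K^3.
\]
We can therefore choose $o$ so that no new window contains a position queried at its cut in this phase.

Each surplus falls by the number of shrinks of the lane's brick, so the total loss is at most $4q/B_0$. By (B2) and the choice of offsets, the cells chosen at cuts $1$ and $n-1$ have numbers summing to $K^4+1$. Thus $D_{n-1}'=\{m-x:x\in D_1'\}$.

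Conditions (V1) and (V2) persist for queries from earlier phases, because $D_i'\subseteq D_i$. Now fix a middle agent $a_i$. At least one of the cuts $i-1,i$ is plain. Let $f$ be the number of the cell chosen there; if both are plain, the two numbers agree. At both cuts, a position queried in this phase has coordinate below $f$ for $a_i$ if it lies to the left of the new window, and above $f$ if it lies to the right. For a cell, this holds because the cell has coordinate $f$. For an unfrozen brick, it holds because $\ell\le f\le\ell'$ and no queried position is active.

Let $(x,y]$ be a fresh query to $a_i$ in this phase. If it is contained in $(\min D_{i-1}',\max D_i']$, then $x$ lies to the right of $D_{i-1}'$ and $y$ lies to the left of $D_i'$. So $\kappa(x)>f>\kappa(y)$, and the bundle is low by \eqref{eq:rule}. If it contains the new core, then $\kappa(x)<f<\kappa(y)$ in the same way, and the bundle is high. This proves (V1) and (V2).
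\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:count}, we may assume that $n$ is large and $m\ge n^{13}$. Start with $w=2^L$, all surpluses equal to $L$, $D_1=\{1,\dots,w\}$, and $D_{n-1}=\{m-w,\dots,m-1\}$. The other windows fit between these two, since $(n-1)4^L<8^L\le m$.

Apply Lemma~\ref{lem:phase} for $P=\lfloor L/(4\log n)\rfloor\ge1$ phases. The plain windows end with size $2^L/K^{4P}\ge(n/K)^{4P}\ge2$. The total loss of surplus is at most $4Pq/B_0\le KL/8$, so at most $K/4$ cuts ever have surplus below $L/2$. The hypotheses of the lemma therefore hold in every phase.

If the algorithm stops before the phases are over, complete them with arbitrary queries. Lemma~\ref{lem:stop} then shows that the algorithm errs. So a correct algorithm makes more than
\[
Pq\log(2K/B_0)=\Omega\big(nB_0\log m\cdot\log(2K/B_0)\big)
\]
queries. The first bound follows from $B_0=\Theta(\min\{n,\log m/\log n\})$ and $B_0\le K$. If $m\le2^{\sqrt n}$, then $B_0=\Theta(\log m/\log n)$ and $\log(2K/B_0)=\Omega(\log n)$, which gives the second bound.
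\end{proof}

\section{Algorithmic Results for Egalitarian-Optimal EQ1 Allocations}

We now show that the bound $\Omega(n\log^2 m)$ can be met up to a factor $O(\log n)$, while also achieving the optimal egalitarian welfare.

\begin{theorem}\label{thm:main}
For monotone valuations and any ordering of the agents, a connected, complete, and EQ1 allocation that is consistent with the ordering and egalitarian-optimal for it can be computed deterministically in $O(n\log n\log^2 m)$ time and queries. The only operations performed on utilities are comparisons.
\end{theorem}

The main task is to compute $\theta$. Once it is known, the two scans of \citet{MSVV} produce the allocation. We include the short argument.

\begin{lemma}\label{lem:round}
Given $\theta$, an egalitarian-optimal EQ1 allocation can be computed in $O(n\log m)$ time.
\end{lemma}
\begin{proof}
Let $x_0=0$, and let $x_i$ be the least position $y$ with $u_i(x_{i-1},y)>\theta$, or $\infty$ if there is none. No allocation has welfare above $\theta$, so $x_n=\infty$. Let $z_n=m$, and let $z_{i-1}$ be the greatest position $x$ with $u_i(x,z_i)\ge\theta$. By backward induction, each $z_i$ exists and is at least the $i$-th cut of any egalitarian-optimal allocation. Both sequences can be found by binary search.

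Let $p$ be the least index with $x_p>z_p$. Then $p\ge1$ and $x_{p-1}\le z_{p-1}\le z_p$. Use the cuts $x_0,\dots,x_{p-1},z_p,\dots,z_n$. Agent $a_p$ has utility at least $u_p(z_{p-1},z_p)\ge\theta$, and at most $\theta$ because $z_p<x_p$. Each earlier agent has utility above $\theta$, and at most $\theta$ without her last good. Each later agent has utility at least $\theta$ and, if her bundle is nonempty, less than $\theta$ without her first good.
\end{proof}

For use in Section~\ref{sec:few}, we allow restrictions on the cuts. A \emph{grid} $X$ consists of sorted sets of positions $X_1,\dots,X_n$, each containing $m$, with $X_n=\{m\}$. Let $\theta(X)$ be the highest egalitarian welfare of an allocation with $y_i\in X_i$ for all $i\ge1$. For a threshold $t\ge0$, define the \emph{greedy run} by
\[
x_0(t)=0,\qquad x_i(t)=\min\{y\in X_i: u_i(x_{i-1}(t),y)>t\},
\]
where $\min\emptyset=\infty$. Monotonicity and induction on $i$ give the following facts.
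\begin{enumerate}
\item[(G1)] For $y\in X_i$, we have $x_i(t)\le y$ if and only if $u_i(x_{i-1}(t),y)>t$.
\item[(G2)] Each $x_i(t)$ is nondecreasing in $t$.
\item[(G3)] We have $x_n(t)=m$ if and only if $\theta(X)>t$.
\end{enumerate}
Replacing $>$ by $\ge$ in the run gives a \emph{feasibility test} for $\theta(X)\ge t$, which takes $n$ binary searches.

\begin{lemma}\label{lem:grid}
If $|X_i|\le r$ for all $i$, where $r\ge2$, then $\theta(X)$ can be computed in $O(n\log n\log^2 r)$ time.
\end{lemma}

\paragraph{Description of the algorithm:}
The algorithm determines the greedy run at the unknown threshold $\theta(X)$. A \emph{state} consists of a nonempty interval $I=[\alpha,\beta)$ of thresholds and \emph{ranges} $J_1,\dots,J_n$. Each $J_i$ is a set of consecutive elements of $X_i\cup\{\infty\}$, and we require that
\[
x_i(t)\in J_i\quad\text{for all }t\in I\text{ and all }i.
\]
A state is a statement about the thresholds in $I$; it need not have $\theta(X)\in I$.

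Cut $i$ is \emph{open} if $|J_i|\ge2$. In that case, let $\mu_i$ be the $\lceil|J_i|/2\rceil$-th smallest element of $J_i$, which is finite. A \emph{halving} replaces $J_i$ by its lower half $\{y\in J_i:y\le\mu_i\}$ or its upper half $\{y\in J_i:y>\mu_i\}$. Put $\lambda=\lceil\log(r+1)\rceil$. Each range can be halved at most $\lambda$ times.

Ordinary parametric search pays for one feasibility test per halving. The procedure \Fork{} below prepares many halvings at once, so that two tests suffice to choose which ones to perform. It follows a guess about where the threshold lies. The guess is made by a majority vote, which ensures that a wrong guess also yields many halvings.

\begin{lemma}\label{lem:fork}
Let $j\ge0$, and let $S$ be a state with at least $2^{j+1}-1$ open cuts. There is a procedure $\Fork(S,j)$ that takes $O((j+1)2^j\lambda)$ time and returns at most three states. Their intervals partition the interval of $S$, and the ranges of each arise from those of $S$ by exactly $2^j$ halvings.
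\end{lemma}
\begin{proof}
Let $I=[\alpha,\beta)$ be the interval of $S$. We use induction on $j$.

For $j=0$, let $i$ be the first open cut. Then $x_{i-1}(t)$ has a known value $x$ throughout $I$. Let $s=u_i(x,\mu_i)$. By (G1), $x_i(t)$ lies in the lower half of $J_i$ for $t\in I$ with $t<s$, and in the upper half for $t\in I$ with $t\ge s$. Return the corresponding states, omitting one if its interval is empty.

For $j\ge1$, let $F$ be the first $2^{j+1}-1$ open cuts of $S$. The set $F$ and the medians $\mu_i$ refer to $S$ throughout this call. Say that $t\in I$ \emph{leans left} if $x_i(t)\le\mu_i$ for at least $2^j$ cuts $i\in F$. Otherwise $x_i(t)>\mu_i$ for at least $2^j$ cuts $i\in F$, and $t$ \emph{leans right}. The predecessor of a cut in $F$ either belongs to $F$ or has a known value throughout $I$. Hence the direction in which $t$ leans can be found with $|F|$ binary searches, in $O(2^j\lambda)$ time.

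Set $S'=S$, and perform the following two steps twice.
\begin{enumerate}
\item Call $\Fork(S',j-1)$. Let $S_1,\dots,S_k$ be the returned states, whose intervals have left endpoints $t_1<\dots<t_k$.
\item Let $h$ be the largest index such that $h=1$ or $t_h$ leans left. Set $S'=S_h$.
\end{enumerate}
Both calls are legal, since $S'$ has at least $2^{j+1}-1-2^{j-1}\ge2^j-1$ open cuts when they are made. The final $S'$ arises from $S$ by exactly $2^j$ halvings.

Write $[\alpha',\beta')$ for the interval of $S'$. At all times,
\[
\alpha'=\alpha\text{ or }\alpha'\text{ leans left},\qquad\text{and}\qquad
\beta'=\beta\text{ or }\beta'\text{ leans right}.
\]
Indeed, Step~2 changes $\alpha'$ only if $h>1$, and then $t_h$ leans left. It changes $\beta'$ only if $h<k$, and then $t_{h+1}$ leans right by the maximality of $h$.

Return $S'$ and up to two further states. If $\alpha<\alpha'$, choose $2^j$ cuts $i\in F$ with $x_i(\alpha')\le\mu_i$. By (G2), these inequalities hold for every $t\in[\alpha,\alpha')$. Taking the lower halves of these ranges in $S$ thus gives a state with interval $[\alpha,\alpha')$. If $\beta'<\beta$, choose $2^j$ cuts $i\in F$ with $x_i(\beta')>\mu_i$. Taking their upper halves in $S$ gives a state with interval $[\beta',\beta)$.

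To implement this, keep one copy of the ranges, stored by their endpoints, and a doubly linked list of the open cuts. Represent a returned state by its interval and its list of halvings. A call first records $F$, the medians, and the known values of predecessors. It applies the first selected list of halvings before the second recursive call, and afterwards undoes them in reverse order. This bookkeeping takes $O(2^j)$ time. At most four thresholds are examined, so the running time satisfies $T_j\le2T_{j-1}+O(2^j\lambda)$. Hence $T_j=O((j+1)2^j\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Start with $I=[0,\infty)$ and $J_i=X_i\cup\{\infty\}$. While the current state $S$ has $k\ge1$ open cuts, let $j$ be the largest integer with $2^{j+1}-1\le k$, so that $2^j>k/4$. Call $\Fork(S,j)$. Use at most two feasibility tests to find the returned state whose interval contains $\theta(X)$, and continue from that state.

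When no cut is open, the greedy run is constant on the current interval $[\alpha,\beta)$, which contains $\theta(X)$. By (G3), $x_n(\alpha)=x_n(\theta(X))=\infty$, and so $\theta(X)\le\alpha$. Thus $\theta(X)=\alpha$, and we return $\alpha$.

The main loop performs at most $n\lambda$ halvings in total. By Lemma~\ref{lem:fork}, the calls to \Fork{} cost $O(\lambda\log n)$ time for each of them, and hence $O(n\lambda^2\log n)$ overall.

To count the feasibility tests, fix a power of two $\hat k$, and consider the iterations that begin with $\hat k/2<k\le\hat k$. At the first of them, at most $\hat k\lambda$ halvings remain possible. Each performs more than $\hat k/8$ halvings, so there are at most $8\lambda$ such iterations. The loop therefore has $O(\lambda\log n)$ iterations. A test takes $O(n\lambda)$ time, so the tests also cost $O(n\lambda^2\log n)$ overall.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
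Apply Lemma~\ref{lem:grid} with $X_i=\{0,\dots,m\}$ for $i<n$. These sets need not be stored, and $\theta(X)=\theta$. Then apply Lemma~\ref{lem:round}. Every finite threshold used is $0$ or a queried value, so utilities are only compared.
\end{proof}

\begin{remark}
For integer utilities of at most $m+1$, bisection with feasibility tests, followed by Lemma~\ref{lem:round}, takes $O(n\log^2 m)$ queries. By Theorem~\ref{thm:lower}, the deterministic query complexity of this class is $\Theta(n\log^2 m)$ for $n^{13}\le m\le2^{\sqrt n}$. Theorem~\ref{thm:main} handles arbitrary monotone valuations at the price of one factor $\log n$.
\end{remark}

\subsection{Computing PO* Allocations}

Knowing $\theta$ turns EQ1 and egalitarian optimality into a separate condition on each bundle. This observation answers the question of \citet[Section~5.1]{MSVV}.

\begin{theorem}\label{thm:po}
For monotone valuations and any ordering of the agents, an EQ1 allocation that is both PO* and egalitarian-optimal for that ordering can be computed in $O(nm^2)$ time. If PO* is defined using unrestricted EQ1, and disconnected sets may be queried, then $O(nm^3)$ time suffices.
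\end{theorem}
\begin{proof}
If $n>m$, then $\theta=0$. Otherwise, Lemma~\ref{lem:grid} finds $\theta$ within the stated time. Let $u_i^-(A)$ be the least value of $A\setminus\{v\}$ over the goods $v$ whose removal is allowed, with $u_i^-(\emptyset)=0$. Call a connected bundle $A$ \emph{admissible} for $a_i$ if $u_i^-(A)\le\theta\le u_i(A)$. An allocation is EQ1 and egalitarian-optimal exactly when all its bundles are admissible. Such an allocation exists by Lemma~\ref{lem:round}.

Among these allocations, we find one with the largest sum of utilities by the standard dynamic program for a fixed ordering. Set $M_0(0)=0$ and $M_0(x)=-\infty$ for $x>0$, and let
\[
M_i(y)=\max\{M_{i-1}(x)+u_i(x,y): x\le y,\ (x,y]\text{ is admissible for }a_i\},
\]
where $\max\emptyset=-\infty$. We return an allocation attaining $M_n(m)$. There are $O(nm^2)$ terms. Checking admissibility takes $O(1)$ time, or $O(m)$ time in the unrestricted version.

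An EQ1 allocation that Pareto dominates the output has egalitarian welfare at least $\theta$, and hence exactly $\theta$. All its bundles are therefore admissible, and its sum of utilities exceeds $M_n(m)$. This is a contradiction.
\end{proof}

\begin{remark}
PO* requires $\Omega(m)$ queries, so it cannot be added to Theorem~\ref{thm:main}. Take three agents with $u_1=u_3=0$. Let $u_2(A)=2|A|$, except that one unknown singleton is worth $3$. EQ1 allows $a_2$ at most one good, and PO* forces it to be the exceptional one.
\end{remark}

\section{Few Agents}\label{sec:few}

When $\log m$ is large compared with $n$, Theorem~\ref{thm:lower} gives a bound of $\Omega(n^2\log m)$. We approach this bound by applying Lemma~\ref{lem:grid} to a sequence of small grids.

\begin{theorem}\label{thm:few}
For monotone valuations, an allocation with the properties in Theorem~\ref{thm:main} can be computed deterministically with $O(n^2\log^2 n\log m)$ queries, in time polynomial in $n$ and $\log m$. The only operations performed on utilities are comparisons.
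\end{theorem}
\begin{proof}
For each cut $1\le i<n$, keep a weight $\omega_i(y)$ on every position $y$, initially $1$, and let $W_i$ be the total weight. Perform $R=\lceil4n\log(m+1)/\log n\rceil$ rounds of the following steps.
\begin{enumerate}
\item For each $i<n$, scan the positions from left to right. Put the current position into $X_i$ whenever the weight accumulated since the last selected position exceeds $W_i/(2n^2)$. Also put $m$ into $X_i$. Then $|X_i|\le2n^2$. Each \emph{gap}, meaning a maximal interval of positions outside $X_i$, has weight at most $W_i/(2n^2)$.
\item Compute $t=\theta(X)$ by Lemma~\ref{lem:grid}, and compute the greedy run at $t$ on $X$.
\item For each $i<n$ with $x_i(t)<\infty$, multiply by $n$ the weights in the gap immediately to the left of $x_i(t)$, if there is one.
\end{enumerate}
Every round has $t\le\theta$. We show that some round has $t=\theta$, so that we can apply Lemma~\ref{lem:round} to the largest value found.

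Fix an egalitarian-optimal allocation $(y_0,\dots,y_n)$, and consider a round with $t<\theta$. By (G3), $x_n(t)=\infty$. Let $i\ge1$ be the first index with $x_i(t)>y_i$. Since $x_{i-1}(t)\le y_{i-1}$, every position $y\ge y_i$ satisfies $u_i(x_{i-1}(t),y)\ge\theta>t$. Hence $x_i(t)$ is the least element of $X_i$ that is at least $y_i$. It follows that $y_i\notin X_i$, that $i<n$, and that $y_i$ lies in the gap reweighted in Step~3.

Such a round multiplies $\prod_{i<n}\omega_i(y_i)$ by at least $n$. Every round multiplies $\prod_{i<n}W_i$ by at most $(1+\frac1{2n})^{n-1}<e^{1/2}<n^{3/4}$. If all $R$ rounds had $t<\theta$, we would obtain
\[
n^R\le\prod_{i<n}\omega_i(y_i)\le\prod_{i<n}W_i<(m+1)^n\,n^{3R/4},
\]
contradicting the choice of $R$.

Each round makes $O(n\log^3 n)$ queries, for a total of $O(n^2\log^2 n\log m)$. Each $\omega_i$ is constant on $O(R)$ intervals, and its values are integers of at most $n^R$. Steps~1 and~3 can be carried out on these intervals in time polynomial in $n$ and $\log m$.
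\end{proof}

\begin{remark}
For identical monotone valuations, Theorems~\ref{thm:main} and~\ref{thm:few} compute connected EF1 allocations. They remove the dependence on $U$ from the bound of \citet{OPS}. By Lemma~\ref{lem:count}, the resulting $O(\log m)$ bound for fixed $n$ is optimal for deterministic algorithms.
\end{remark}

\section{Concluding Remarks}

For monotone valuations, a fixed ordering, and $m\ge n^2$, we determined the deterministic query complexity of connected EQ1 division up to a factor $O(\log^2 n)$. In particular, requiring the optimal egalitarian welfare raises the complexity by at most this factor.

Closing the remaining gap is a natural next step. The source of the factor $\log n$ in \Fork{} is that every level of the recursion costs about the same, and we do not know whether this can be avoided. Our adversary is adaptive and uses non-additive valuations, so it gives no bound for randomized algorithms or for additive instances. It would be interesting to know whether randomization can avoid the second factor of $\log m$ for general monotone valuations while keeping the dependence on $n$ nearly linear.

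\end{document}
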